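# The Exact Regret Exponent of Prior-Free Joint Learning in the Sparse Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When each user answers only a few items, ability estimates in item response theory depend heavily on a prior. We determine how well abilities can be estimated in the Rasch model when neither their distribution nor the item difficulties are known. Performance is measured by regret: the excess squared error over an oracle that knows both.

Let $n$ users have i.i.d. abilities in $[-B,B]$. Let $m=n^{\alpha+o(1)}\ge\log^5 n$ difficulties, with $\alpha<1$, be spread over $[-A,A]$. Let each response be observed independently with probability $p\le 1/2$. If the expected test length $mp$ is bounded below and is $o(\log n)$, the minimax regret is $n^{-\min\{\gamma,\,1-\alpha\}+o(1)}$, and a nearly linear-time algorithm attains it. The exponent $\gamma(A,B)\in(0,1)$ is an explicit ratio of elliptic integrals and equals $1/2$ when $A=B$.

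The $n^{-\gamma}$ barrier persists for adaptive tests of length $o(\log n)$ with known difficulties. It disappears when $\log n\ll mp=n^{o(1)}$. For constant $mp$ and $\alpha>0$, each difficulty can be estimated with the same asymptotic efficiency as if the ability distribution were known.

## 1. Introduction

Item response theory (IRT) explains test responses through latent traits of users and items. In the Rasch model, a user of ability $\theta$ answers an item of difficulty $\beta$ correctly with probability

$$\sigma(\theta-\beta),\qquad \sigma(t)=\frac1{1+e^{-t}}. \tag{1}$$

Modern data sets often combine a large item bank with very few responses per user.

Estimation of difficulties from such data is well developed: spectral and pairing methods attain optimal rates by eliminating the abilities (Nguyen & Zhang, 2022; 2023; Yang & Ma, 2024). Agarwal, Shejole & Agarwal (2026) point out that this leaves the users aside. They ask for fast joint estimation that works on sparse data, and they note that marginal likelihood methods suffer when the prior is misspecified. Their Pólya-Gamma EM algorithm performs well empirically. However, it also fixes a Gaussian prior, and its guarantee concerns convergence to a penalized fixed point.

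A user with a bounded number of responses cannot be measured consistently. The best possible score is the posterior mean under the true ability distribution and the true difficulties. The statistical question behind joint learning is therefore how closely this score can be matched when both are unknown. For normal and Poisson observations, the analogous empirical Bayes regret is $1/n$ up to logarithms (Jiang & Zhang, 2009; Polyanskiy & Wu, 2021). For one fixed Rasch test, the posterior mean is not even identified. To our knowledge, no rate was known for a sparsely sampled item bank, even with known difficulties.

We find the exact exponent for bounded i.i.d. abilities and a bounded, well-spread bank of $m=n^{\alpha+o(1)}$ items with $\alpha<1$. Under the sampling assumptions of Section 2, the answer is:

| Expected responses per user | Minimax regret |
|---|---|
| bounded below and $o(\log n)$ | $n^{-\min\{\gamma,\,1-\alpha\}+o(1)}$ |
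| $\gg\log n$ and $n^{o(1)}$ | $n^{-(1-\alpha)+o(1)}$ |

The exponent $1-\alpha$ is the cost of learning the items. The exponent $\gamma$ is the cost of learning the prior, and it depends only on the ranges of the difficulties and abilities. For the ranges $[-1,1]$ assumed by Agarwal et al., $\gamma=1/2$. Below $\log n$ responses per user, neither longer tests nor adaptive testing improves this exponent. A sufficiently wide item bank brings it arbitrarily close to one.

Related work is discussed in Appendix A.

**Organization.** Section 2 states the problem. Section 3 connects it to analytic continuation and defines $\gamma$. Section 4 gives the algorithm and Section 5 the theorems. Appendices B–E contain the proofs.

## 2. Problem Formulation

**Notation.** We write $\Lambda=\log n$, and $\tilde O(\cdot)$ hides powers of $\Lambda$. The supremum norm on a set $J$ is $\|\cdot\|_J$. Constants $c,C>0$ depend only on the fixed quantities $A,B,\lambda_0$ and may change from line to line. Constants $C_\epsilon$ also depend on $\epsilon$. Throughout, $n$ is sufficiently large.

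Fix $A,B>0$. The abilities $\theta_1,\dots,\theta_n$ are i.i.d. from an unknown $G\in\mathcal G$, the class of all distributions on $[-B,B]$. The difficulties $\boldsymbol\beta=(\beta_1,\dots,\beta_m)$ are fixed and unknown. Each user–item pair is observed independently with probability $p$. Given the abilities, responses are independent and follow (1). Let $\lambda=mp$.

**Assumption 1 (sampling).** For fixed $\alpha\in[0,1)$ and $\lambda_0>0$,

$$\Lambda^5\le m=n^{\alpha+o(1)},\qquad \lambda_0\le\lambda=n^{o(1)},\qquad p\le\tfrac12 .$$

Let $\mathcal B$ be the set of *spread* banks. These are the vectors $\boldsymbol\beta\in[-A,A]^m$ with $\sum_i\beta_i=0$ such that every subinterval of $[-A,A]$ of length $\Lambda^{-3}$ contains at least $m\Lambda^{-4}$ difficulties. An equally spaced bank is an example.

A *pattern* of length $k\ge0$ consists of difficulties $b_1,\dots,b_k$, with repeats allowed, and responses $x_1,\dots,x_k\in\{0,1\}$. Its likelihood and posterior mean are

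$$L(\theta)=\prod_{i=1}^k\sigma(\theta-b_i)^{x_i}\sigma(b_i-\theta)^{1-x_i},\qquad T(G)=\frac{\int\theta L\,dG}{\int L\,dG}.$$

User $l$ answers a set $S_l$ of $k_l$ items and has posterior mean $T_l(G,\boldsymbol\beta)$. This is the conditional mean of $\theta_l$ given all the data. Hence the excess mean squared error of an estimator $\hat{\boldsymbol\theta}$ over the oracle is

$$\operatorname{Reg}(\hat{\boldsymbol\theta};G,\boldsymbol\beta)=\frac1n\sum_{l=1}^n\mathbb E\big(\hat\theta_l-T_l(G,\boldsymbol\beta)\big)^2 .$$

Our goal is to find the minimax regret

$$\mathcal R_n=\inf_{\hat{\boldsymbol\theta}}\ \sup_{G\in\mathcal G,\ \boldsymbol\beta\in\mathcal B}\operatorname{Reg}(\hat{\boldsymbol\theta};G,\boldsymbol\beta).$$

## 3. Analytic Continuation of the Mean Response Curve

The probability that a random user solves an item of difficulty $z$ is

$$F_G(z)=\int\sigma(\theta-z)\,dG(\theta).$$

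Short tests reveal this curve on $[-A,A]$. Ability scores depend on it along the whole real line. For instance,

$$\int\theta\,d(G-G')=\int_{-\infty}^{\infty}\big(F_G(z)-F_{G'}(z)\big)\,dz .$$

The curve is analytic, so it can be extrapolated, but precision is lost. Define

$$K(a,b)=\int_a^\infty\frac{dt}{\sqrt{(\cosh t-\cosh a)(\cosh t+\cosh b)}},\qquad \gamma=\gamma(A,B)=\frac{K(B,A)}{K(A,B)+K(B,A)}. \tag{2}$$

Then $\gamma(A,B)+\gamma(B,A)=1$, so $\gamma(A,A)=1/2$. For fixed $A$ and $B\to\infty$, we have $K(B,A)=O(e^{-B})$ and $K(A,B)=\Omega(e^{-B/2})$, so $\gamma\to0$. By symmetry, $\gamma\to1$ when $A\to\infty$ with $B$ fixed.

The next two lemmas show that an error $\delta$ in the curve becomes an error of about $\delta^\gamma$ in the scores. In both, $0<\epsilon<\min\{\gamma,1-\gamma\}/2$, and $L$ is the likelihood of any pattern of length $k$ with difficulties in $[-A,A]$.

**Lemma 3.1 (stability).** *Let $G,G'\in\mathcal G$ and $\delta=\|F_G-F_{G'}\|_{[-A,A]}$. Then*

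$$\Big|\int L\,d(G-G')\Big|\le C_\epsilon^{k+1}\delta^{1-\epsilon},\qquad \Big|\int\theta L\,d(G-G')\Big|\le C_\epsilon^{k+1}\delta^{\gamma-\epsilon}.$$

**Lemma 3.2 (sharpness).** *There are $r\in(0,1)$ and signed measures $\nu_1,\nu_2,\dots$ on $[-B,B]$, depending only on $A$ and $B$, with total mass zero and densities bounded by $e^B$, such that*

$$\Big|\int L\,d\nu_j\Big|\le C_\epsilon^{k+1}r^{j(1-\epsilon)}.$$

*Whenever $j+k$ is even, they also satisfy*

$$\Big|\int\theta L\,d\nu_j\Big|\ge C_\epsilon^{-k-1}r^{j(\gamma+\epsilon)}-C_\epsilon^{k+1}r^{j(1-\epsilon)} .$$

## 4. Calibration Algorithm

To exploit Lemma 3.1 we must learn $F_G$ to accuracy about $n^{-1/2}$. Each difficulty can be learned only to accuracy about $\sqrt{m/n}$. Passing that error through the lemma would bound the regret only by about $(m/n)^\gamma$. We therefore estimate the curve before estimating any individual difficulty.

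### 4.1. Scale step

Let $f_i=F_G(\beta_i)$ be the success rate of item $i$, and let $g=F_G^{-1}$. The probability that a user solves item $i$ and fails a different item $j$ is $Q(f_i,f_j)$, where

$$Q(y,y')=\int\sigma(\theta-g(y))\,\sigma(g(y')-\theta)\,dG(\theta).$$

The classical pairwise identity of the Rasch model gives

$$g(y)-g(y_0)=\log Q(y_0,y)-\log Q(y,y_0). \tag{3}$$

We estimate $Q$ by polynomial regression on the unknown $f_i$. This is possible because polynomials in $f_i$ have exactly unbiased estimators.

Let $D=\lceil\Lambda^{5/4}\rceil$, and let $\mathcal P_D$ be the bivariate polynomials of degree at most $D$ in each variable. Write $(s)_a=s(s-1)\cdots(s-a+1)$. Using the statistics in steps 1–2 of Algorithm 1, define linear functionals on $\mathcal P_{2D}$ by

$$U_t(y^ay'^b)=\frac{(Y_{i_t})_a(Y_{j_t})_b}{(s)_a(s)_b},\qquad \hat\rho=\frac1N\sum_{t=1}^NU_t,\qquad\hat\tau=\frac1N\sum_{t=1}^NZ_tU_t .$$

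**Algorithm 1: Calibrate**

**Input:** the responses of a fixed fraction of the users, divided into two equal groups.
**Output:** $(\hat G,\hat{\boldsymbol\beta})$.

1. In group one, keep one uniformly chosen response from each user who has any. Let $s$ be the smallest number kept for an item, and let $Y_i$ count the successes among the first $s$ for item $i$. Set $\hat f_i=Y_i/s$ and $\hat I=[\min_i\hat f_i,\max_i\hat f_i]$.
2. In group two, keep one uniformly chosen ordered pair of distinct answered items from each user who has at least two. Call the pairs $(i_t,j_t)$, $t\le N$. Let $Z_t$ indicate success on $i_t$ and failure on $j_t$.
3. Find $\hat Q\in\mathcal P_D$ such that $\hat\rho(\hat QR)=\hat\tau(R)$ for all $R\in\mathcal P_D$.
4. Let $y_0$ be the midpoint of $\hat I$. Let $\tilde g$ be the polynomial interpolating $\log\hat Q(y_0,y)-\log\hat Q(y,y_0)$ at the $D+1$ Chebyshev nodes of $\hat I$. Set $\hat g=\tilde g-\hat\rho(\tilde g\otimes1)$.
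5. Set $\hat\beta_i=\hat g(\hat f_i)$, clipped to $[-A-1,A+1]$.
6. Take $\lceil\Lambda^3\rceil+1$ equally spaced points $v_a$ spanning $\hat I$, and set $z_a=\hat g(v_a)$. Among distributions $G'$ on a uniform grid of $\lceil n^{1/4}\rceil+1$ points spanning $[-B,B]$, let $\hat G$ minimize $\max_a|F_{G'}(z_a)-v_a|$ to within $n^{-1/2}$.

If a step is undefined, return $\hat{\boldsymbol\beta}=\mathbf 0$ and the point mass at zero.

### 4.2. Scoring step

Split the users into halves. Calibrate on one half, give each user $l$ in the other half the score $\hat\theta_l=T_l(\hat G,\hat{\boldsymbol\beta})$, and then exchange the halves.

Step 6 is a linear program of size $O(n^{1/4})$, which an interior-point method solves in $\tilde O(n^{7/8})$ arithmetic operations. Carathéodory elimination reduces $\hat G$ to $O(\Lambda^3)$ atoms without changing any $F_{\hat G}(z_a)$. The whole procedure therefore takes $\tilde O(n+\sum_lk_l)$ operations.

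### 4.3. Longer tests

When $\lambda/\Lambda\to\infty$, split the training half once more. Obtain $\hat{\boldsymbol\beta}$ from one part by Algorithm 1. On the other part, discard the responses of users with $k_l>2\lambda$. Let $\hat G$ maximize the marginal log-likelihood over $\mathcal G$ to within one, with the difficulties fixed at $\hat{\boldsymbol\beta}$. This is a concave maximization. Scoring is unchanged.

## 5. Theoretical Analysis

We first state the calibration guarantee. Put

$$\hat\delta=\|F_{\hat G}-F_G\|_{[-A,A]},\qquad \mathbf e=\hat{\boldsymbol\beta}-\boldsymbol\beta .$$

**Proposition 5.1.** *Under Assumption 1, uniformly over $\mathcal G\times\mathcal B$, Algorithm 1 satisfies*

$$\mathbb E\hat\delta^2=\tilde O(1/n),\qquad\mathbb E\|\mathbf e\|_\infty^2=\tilde O(m/n).$$

Our main result gives the minimax regret on both sides of $\lambda\asymp\log n$.

**Theorem 5.2.** *Let Assumption 1 hold, and let $\gamma$ be given by (2).*

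*(a) If $\lambda=o(\log n)$, then*

$$\mathcal R_n=n^{-\min\{\gamma,\,1-\alpha\}+o(1)} .$$

*The nearly linear-time estimator of Section 4.2 attains this rate.*

*(b) If $\lambda/\log n\to\infty$, then $\mathcal R_n=n^{-(1-\alpha)+o(1)}$. The estimator of Section 4.3 attains this rate.*

*Proof (Sketch).* Proposition 5.1 and Lemma 3.1 give the upper bound in (a). For long tests, the posterior mean is a logarithmic derivative in the total score, and $o(\log n)$ finite differences approximate it well. This gives the upper bound in (b). The lower bounds perturb the prior using Lemma 3.2, and separately perturb pairs of difficulties. Full proofs are in Appendices D and E. $\square$

The barrier $n^{-\gamma}$ is not an effect of random sampling or of unknown items.

**Theorem 5.3.** *Let $G_0$ be a fixed distribution on $\mathbb R$ with finite variance and a density bounded below on $[-B,B]$. Let the difficulties be known and lie in $[-A,A]$. Suppose that either*

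- *pairs are sampled independently with $\lambda=o(\log n)$, or*
- *items are assigned sequentially, using all earlier responses, with at most $o(\log n)$ items per user.*

*Then every estimator has regret at least $n^{-\gamma-o(1)}$ for some $G$ with $\frac12\le dG/dG_0\le\frac32$. The same bound holds for the mean squared error in estimating $\int\theta\,dG$.*

For $G_0=\mathcal N(0,1)$ we may take $B$ arbitrarily large. With a bounded bank and short tests, no polynomial rate is therefore possible uniformly over priors within a factor of two of the standard normal.

The last theorem covers the other targets of joint learning. For a user with item set $S\ni i$, define

$$\psi_i(G,\boldsymbol\beta)=\partial_{\beta_i}\log\int L\,dG=\frac{\int\sigma(\theta-\beta_i)L\,dG}{\int L\,dG}-x_i,\qquad\mathcal I_i=\mathbb E[\psi_i^2\mid i\in S].$$

Thus $np\,\mathcal I_i$ is the Fisher information for $\beta_i$ with $G$ and the other difficulties held fixed. On each scored half, form $\hat\beta_i+\sum_l\hat\psi_{li}/\sum_l\hat\psi_{li}^2$. The sums run over its users who answered $i$, and $\hat\psi_{li}$ is evaluated at $(\hat G,\hat{\boldsymbol\beta})$. Let $\tilde\beta_i$ be the average of the two results.

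**Theorem 5.4.** *Let Assumption 1 hold with $\lambda=o(\log n)$. The following hold uniformly over $\mathcal G\times\mathcal B$.*

*(a) The estimate $\int\theta\,d\hat G$ of the population mean has mean squared error at most $n^{-\gamma+o(1)}$. This exponent is minimax optimal.*

*(b) The plug-in prediction of a fresh response of any user to any fixed item has excess Brier score at most $n^{-(1-\alpha)+o(1)}$ over the oracle.*

*(c) If $\lambda$ is constant and $\alpha>0$, then $\sqrt{np\,\mathcal I_i}\,(\tilde\beta_i-\beta_i)\Rightarrow\mathcal N(0,1)$ for every item $i$.*

The information in (c) strictly exceeds that of the conditional likelihood. Indeed, $\psi_i$ is the orthogonal sum of the conditional score and the score of the user's total. Users who answer only item $i$ contribute

$$(1-p)^{m-1}\frac{F_G'(\beta_i)^2}{f_i(1-f_i)}$$

to the variance of the second part, and this is bounded away from zero for constant $\lambda$.

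## 6. Conclusion

For bounded i.i.d. abilities and a spread item bank, we determined the exponent of the minimax regret of joint learning in the sparse Rasch model. With short tests, an unknown prior costs $n^{-\gamma+o(1)}$ in ability estimation. This cost is invisible to held-out validation: the two priors in our lower bound produce asymptotically indistinguishable data.

Our rates leave factors $n^{o(1)}$ undetermined, and we do not treat the window $\lambda\asymp\log n$. The algorithm has large logarithmic overheads, and we have not evaluated it empirically.

## Impact Statement

This work is theoretical. It shows that, for short tests from a bounded bank, root-$n$ standard errors for mean ability rest on assumptions about the population that the responses cannot fully check. This is relevant when such scores inform decisions.

## A. Related Work

**Sparse Rasch estimation.** Yang & Ma (2024) obtain optimal entrywise rates for difficulties when $mp\ge2$. Peng et al. (2025) study the joint MLE on sparse designs, and Cui & Xu (2026) study marginal likelihood as the numbers of users and items grow. Jewsbury (2026) studies population means from very short tests, assuming normal abilities and known items. Theorems 5.3 and 5.4(a) quantify the cost of dropping normality in the Rasch case.

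**Unknown ability distributions.** A fixed test identifies only finitely many functionals of $G$ (Cressie & Holland, 1983; Lindsay et al., 1991). In that setting, nonparametric marginal likelihood and conditional likelihood agree asymptotically under regularity conditions (de Leeuw & Verhelst, 1986). Eggen & Verhelst (2006) compare conditional and marginal information in incomplete designs. Theorem 5.4(c) shows that a large, randomly sampled bank makes the marginal information available without a parametric prior.

**Empirical Bayes.** The closest regret results are those of Jiang & Zhang (2009), Polyanskiy & Wu (2021), and Kang et al. (2026). Bounding regret by Hellinger distance, as in Appendix D.2, follows the strategy of Jiang and Zhang. Tian et al. (2017) and Vinayak et al. (2019) estimate binomial mixing distributions in Wasserstein distance, where $\log n$ trials also mark a change of regime.

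**Borrowed tools.** Identification through limited variation in a regressor appears in econometrics (Fox et al., 2012; Gaillac & Gautier, 2022). Power-law loss in analytic continuation is classical; see Demanet & Townsend (2019) and Trefethen (2020). Our lower bound uses the two-point approach of Donoho & Liu (1991). Algorithm 1 combines unbiased binomial moments with the corrected-score idea of Nakamura (1990).

## B. Proofs of Lemmas 3.1 and 3.2

### B.1. The conformal map

Let $E=[e^{-A},e^A]$ and $E'=[-e^B,-e^{-B}]$. We use the classical conformal map $\Phi$ from the Riemann sphere minus $E\cup E'$ onto an annulus $\{r<|\zeta|<1\}$ (Akhiezer, 1990). It has the following properties.

- It extends continuously to each side of each slit, with $|\Phi|=r$ on $E$ and $|\Phi|=1$ on $E'$.
- It commutes with complex conjugation.
- It maps the real gap through $0$ onto $(r,1)$, and the real gap through $\infty$ onto $(-1,-r)$.
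- Its logarithmic derivative is a constant multiple of $W^{-1/2}$, where $W$ is the monic quartic vanishing at the four endpoints.

The function $h=\log|\Phi|/\log r$ is continuous on the sphere and harmonic off the slits. It equals $1$ on $E$ and $0$ on $E'$, and it is monotone along each gap. We have

$$W(u)=u^2(u+u^{-1}-2\cosh A)(u+u^{-1}+2\cosh B).$$

Substituting $u=\pm e^{-t}$ therefore gives

$$h(0)=\frac{\int_{-e^{-B}}^0W^{-1/2}\,du}{\int_{-e^{-B}}^{e^{-A}}W^{-1/2}\,du}=\gamma .$$

Both slits are invariant under $u\mapsto1/u$, so $h(\infty)=\gamma$ as well. Hence $h\ge\gamma$ on $[0,\infty]$.

### B.2. A contour formula

For a signed measure $\nu$ of mass zero on $[-B,B]$, let

$$S_\nu(u)=\int\frac{d\nu(\theta)}{e^\theta+u}.$$

This function is analytic off $E'$ and is $O(|u|^{-2})$ at infinity. It satisfies $\int\sigma(\theta-z)\,d\nu=-e^zS_\nu(e^z)$.

Given a pattern, put $u_i=e^{b_i}\in E$ and

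$$M(u)=\prod_{i=1}^k\frac{(-u)^{x_i}u_i^{1-x_i}}{u_i-u},\qquad\text{so that}\quad M(-e^\theta)=L(\theta).$$

Choose $0<\eta<e^{-A}/4$ so small that $h\le\gamma+\epsilon$ on $[0,2\eta]$ and $h\ge1-\epsilon/2$ on the boundary $\Gamma$ of the $\eta$-neighborhood of $E$. Let $\Sigma=(0,e^{-A}-\eta]\cup[e^A+\eta,\infty)$. Then $|M|\le C_\epsilon^k$ on $\Gamma\cup\Sigma$.

By Cauchy's formula, $\int L\,d\nu$ and $\int\theta L\,d\nu$ are $1/(2\pi i)$ times the integrals of $MS_\nu$ and $\log(-u)MS_\nu$ around $E'$. Deform the contour onto $\Gamma$ and the two sides of $\Sigma$. The circles at $0$ and $\infty$ contribute nothing, and the principal branch of $\log(-u)$ jumps by $2\pi i$ across $\Sigma$. With $\Gamma$ oriented counterclockwise,

$$\int L\,d\nu=-\frac1{2\pi i}\oint_\Gamma MS_\nu\,du, \tag{4}$$

$$\int\theta L\,d\nu=-\int_\Sigma MS_\nu\,du-\frac1{2\pi i}\oint_\Gamma\log(-u)MS_\nu\,du. \tag{5}$$

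### B.3. Proof of Lemma 3.1

Take $\nu=G-G'$ and note that $\delta\le1$. Since $\nu$ has mass zero,

$$V(u):=(1+u)^2S_\nu(u)=\int\frac{(1-e^\theta)(1+u)}{e^\theta+u}\,d\nu(\theta).$$

This function is analytic on the sphere minus $E'$. It is bounded by $C_\epsilon$ on $\{h\ge\epsilon/2\}$ and by $C\delta$ on $E$. If $\delta=0$, it vanishes identically. Otherwise, apply the maximum principle on $\{\epsilon/2<h<1\}$ to the subharmonic function

$$\log|V|-\frac{h-\epsilon/2}{1-\epsilon/2}\log\delta .$$

This gives $|V|\le C_\epsilon\delta^{h-\epsilon/2}$. Thus $|S_\nu|\le C_\epsilon\delta^{1-\epsilon}$ on $\Gamma$, and $|S_\nu(u)|\le C_\epsilon\delta^{\gamma-\epsilon}(1+u)^{-2}$ on $\Sigma$. Substitute these bounds in (4) and (5). $\square$

### B.4. Proof of Lemma 3.2

Put $H_j=\Phi^j+r^{2j}\Phi^{-j}$. On either side of $E$ it equals $2\operatorname{Re}\Phi^j$, and these two boundary values agree. By Morera's theorem, $H_j$ is analytic off $E'$.

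Everywhere, $|H_j|\le2r^{jh}$. On the two real gaps, $|H_j|\ge r^{jh}$. Its sign is positive on the gap through $0$ and is $(-1)^j$ on the gap through $\infty$.

Let $\varphi$ be the inverse Joukowski map from the sphere minus $E'$ onto the unit disc. It is real on the real axis off $E'$, and its only zero is a simple zero at infinity. Then $S=\varphi^2H_j$ is bounded by $2$ and is $O(|u|^{-2})$ at infinity. Shrinking a Cauchy contour onto $E'$ gives

$$S(u)=\int_{e^{-B}}^{e^B}\frac{q(w)\,dw}{w+u},\qquad q(w)=-\frac1\pi\operatorname{Im}S(-w+i0).$$

The decay at infinity forces $\int q=0$. Define $d\nu_j=q(e^\theta)e^\theta\,d\theta$. Then $\nu_j$ has mass zero, its density is bounded by $e^B$, and $S_{\nu_j}=S$.

The integrals over $\Gamma$ in (4) and (5) are at most $C_\epsilon^{k+1}r^{j(1-\epsilon)}$ in absolute value. This proves the first claim.

Let $t=\sum_ix_i$. The sign of $MS$ is $(-1)^t$ on the left part of $\Sigma$ and $(-1)^{k-t+j}$ on the right part. When $j+k$ is even these signs agree, so

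$$\Big|\int_\Sigma MS\,du\Big|\ge\int_\eta^{2\eta}|M|\,\varphi^2\,r^{jh}\,du\ge C_\epsilon^{-k-1}r^{j(\gamma+\epsilon)} .$$

The second claim follows from (5). $\square$

## C. Proof of Proposition 5.1

We use three standard facts on intervals whose length is bounded above and below (Rivlin, 1990).

- *Markov's inequality:* $\|P'\|\le Cd^2\|P\|$ for a polynomial of degree $d$.
- *Bernstein's theorem:* a bounded analytic function on a fixed complex neighborhood has geometrically decaying Chebyshev coefficients. This applies coordinatewise to bivariate functions.
- Interpolation at $d+1$ Chebyshev nodes has operator norm at most $Cd$.

Since $D^2\Lambda^{-3}\to0$, Markov's inequality has the following consequence.

**(M)** If a polynomial has degree at most $2D$ in each variable, its absolute value is at least half its maximum at all points of the interval, or square, within $O(\Lambda^{-3})$ of a maximizer.

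**Step 1: approximation.** We have $|\sigma|\le1$ on the strip $|\operatorname{Im}z|\le\pi/2$, and $F_G'\le-c$ on $[-A-1,A+1]$. Hence $\operatorname{Re}F_G'\le-c/2$ on a fixed convex complex neighborhood of $[-A,A]$. There $|F_G(z)-F_G(z')|\ge(c/2)|z-z'|$.

It follows that $g$ is analytic and bounded on a neighborhood of $I=F_G([-A,A])$ of fixed width. The same holds for $Q$ in each variable. Also $|I|\ge c$.

Let $J$ be the real $\Lambda^{-3}$-neighborhood of $I$. Unmarked norms below are taken over $J$ or $J^2$. We have $Q\ge c$ on $J^2$. Since $D/\Lambda\to\infty$, there are polynomials $g_D$ and $Q_D$, of degree at most $D$ in each variable, within $n^{-2}$ of $g$ and $Q$.

**Step 2: moments.** By Chernoff's bound, $s\ge cn/m$ and $N\ge cn$ except with probability $O(n^{-2})$. Condition on the item choices in group one and on which users contribute pairs in group two, and assume these two bounds hold.

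Then the $Y_i\sim\operatorname{Bin}(s,f_i)$ are independent. The triples $(i_t,j_t,Z_t)$ are i.i.d. and independent of the $Y_i$. Each $(i_t,j_t)$ is uniform over distinct pairs, and $\mathbb E[Z_t\mid i_t,j_t]=Q(f_{i_t},f_{j_t})$. Define

$$\rho(R)=\frac1{m(m-1)}\sum_{i\ne j}R(f_i,f_j),$$

$$\xi=\sup_{R\in\mathcal P_{2D},\ \|R\|\le1}\Big(|\hat\rho(R)-\rho(R)|+|\hat\tau(R)-\rho(QR)|\Big).$$

Let $P$ be univariate, with degree at most $2D$ and $\|P\|\le1$. Let $\hat P_i$ be obtained by replacing each $y^a$ with $(Y_i)_a/(s)_a$. This replacement sends $(y-f_i)^a$ to the average, over $a$-subsets of the $s$ responses, of the product of the centered responses. For $a\ge1$ these averages are centered and mutually orthogonal, with variance at most $\binom sa^{-1}$. Taylor's formula and Markov's inequality give $\mathbb E\hat P_i=P(f_i)$ and

$$\operatorname{Var}\hat P_i\le\sum_{a=1}^{2D}\frac{(CD^2)^{2a}}{(a!)^2\binom sa}\le\frac{CD^4}s .$$

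Now let $R=P\otimes\bar P$ for two such polynomials. Then $\hat\rho(R)$ and $\hat\tau(R)$ are unbiased for $\rho(R)$ and $\rho(QR)$. Their expected conditional variances given $(Y_i)$ are $O(1/N)$.

Their conditional means are averages over pairs $i\ne j$ of terms with variance $O(D^4/s)$. Terms with disjoint indices are independent, so these averages have variance $O(D^4/(sm))$. Both total variances are therefore $\tilde O(1/n)$.

A general $R$ with $\|R\|\le1$ has $(2D+1)^2$ tensor Chebyshev coefficients, each at most $4$ in absolute value. Hence

$$\mathbb E\xi^2=\tilde O(1/n). \tag{6}$$

By (6) and Hoeffding's inequality, the *good event*

$$\xi\le\Lambda^{-14},\qquad\max_i|\hat f_i-f_i|\le\sqrt{2\Lambda/s}$$

fails with probability $\tilde O(1/n)$. The errors $\hat\delta$ and $\|\mathbf e\|_\infty$ are always bounded, so it suffices to work on this event. There $\hat I\subset J$, and spreadness makes $\hat I$ an $O(\Lambda^{-3})$-dense subset of $J$.

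**Step 3: the scale.** Each point of $J$ has at least $m\Lambda^{-4}\ge2$ of the $f_i$ within distance $O(\Lambda^{-3})$. By (M), $\rho(R^2)\ge c\Lambda^{-8}\|R\|^2$ for all $R\in\mathcal P_D$. The same holds for $\hat\rho$ with a smaller constant, so $\hat Q$ exists and is unique. For $R=\hat Q-Q_D$,

$$c\Lambda^{-8}\|R\|^2\le\hat\rho(R^2)=\hat\tau(R)-\hat\rho(Q_DR)\le C(\xi+n^{-2})\|R\| .$$

Hence $\|\hat Q-Q\|\le C\Lambda^8(\xi+n^{-2})$, and $\hat Q$ is bounded away from zero. By (3), the interpolation bound, and (M) applied to $\tilde g-g_D+g(y_0)$,

$$\|\tilde g-g+g(y_0)\|\le C\Lambda^{10}(\xi+n^{-2}).$$

The centering constraint says that $\rho(g\otimes1)=0$. Thus $\hat\rho(\tilde g\otimes1)$ equals $-g(y_0)$ up to an error of the same order, and

$$\|\hat g-g\|\le\zeta:=C\Lambda^{10}(\xi+n^{-2})\le\Lambda^{-3}.$$

In particular, no clipping occurs, and

$$e_i=g'(f_i)(\hat f_i-f_i)+O(\zeta+\Lambda/s). \tag{7}$$

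Together with (6), this proves the bound on $\mathbf e$.

**Step 4: the prior.** We have $|F_G(z_a)-v_a|\le\zeta$ for all $a$. Round $G$ to adjacent grid points in a mean-preserving way. This changes $F_G$ by $O(n^{-1/2})$, so the optimal value in step 6 is at most $\zeta+Cn^{-1/2}$. Consequently,

$$\max_a|F_{\hat G}(z_a)-F_G(z_a)|\le2\zeta+Cn^{-1/2}.$$

The $z_a$ lie in an $O(\Lambda^{-3})$-neighborhood of $[-A,A]$ and are $O(\Lambda^{-3})$-dense in it. By Bernstein's theorem, $F_{\hat G}-F_G$ is within $n^{-2}$ of a polynomial of degree $D$ there. By (M), $\hat\delta\le C(\zeta+n^{-1/2})$. Apply (6). $\square$

## D. Upper Bounds

We use two identities, valid for every pattern:

$$\partial_{b_i}T=\operatorname{Cov}\big(\theta,\sigma(\theta-b_i)\big), \tag{8}$$

$$\big(T(G')-T(G)\big)\int L\,dG'=\int\big(\theta-T(G)\big)L\,d(G'-G). \tag{9}$$

The covariance in (8) is taken under the posterior. It gives

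$$|T_l(\hat G,\hat{\boldsymbol\beta})-T_l(\hat G,\boldsymbol\beta)|\le Bk_l\|\mathbf e\|_\infty .$$

A scored user is independent of the training half. By Proposition 5.1, this difference has mean square at most $n^{-(1-\alpha)+o(1)}$. It remains to compare $T_l(\hat G,\boldsymbol\beta)$ with $T_l(G,\boldsymbol\beta)$.

### D.1. Short tests: Theorems 5.2(a), 5.4(a) and 5.4(b)

On $[-B,B]$ we have $L\ge c^k$. By (9) and Lemma 3.1,

$$|T_l(\hat G,\boldsymbol\beta)-T_l(G,\boldsymbol\beta)|\le C_\epsilon^{k_l+1}\hat\delta^{\gamma-\epsilon}.$$

Since $k_l$ is binomial and $\lambda=o(\Lambda)$, we have $\mathbb EC_\epsilon^{2k_l}\le e^{C_\epsilon^2\lambda}=n^{o(1)}$. Jensen's inequality and Proposition 5.1 bound the mean square by $n^{-\gamma+\epsilon+o(1)}$. As $\epsilon$ is arbitrary, this proves the upper bound in Theorem 5.2(a). The empty pattern gives the upper bound in Theorem 5.4(a).

A predictive probability is a ratio $\int L'\,dG/\int L\,dG$, where $L'$ is a pattern likelihood of length $k_l+1$. Its derivative in each of these $k_l+1$ difficulties is at most one in absolute value. By the first bound of Lemma 3.1, its plug-in error is at most

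$$(k_l+1)\|\mathbf e\|_\infty+C_\epsilon^{k_l+1}\hat\delta^{1-\epsilon}.$$

The excess Brier score is the mean square of the plug-in error. This proves Theorem 5.4(b). $\square$

### D.2. Long tests: Theorem 5.2(b)

Write $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**Lemma D.1.** *Fix $k$ difficulties in $[-A,A]$ and $G,G'\in\mathcal G$. Let $P,P'$ be the corresponding laws of the total score. For every integer $1\le j\le ck$,*

$$\mathbb E_G\big(T(G')-T(G)\big)^2\le C^j\mathsf H^2(P,P')+Ck(Cj/k)^{j/2}+Ce^{-ck}.$$

*Proof.* The total score $t$ is sufficient. Its law given $\theta$ is

$$P_\theta(t)=\mathsf e_t\,e^{t\theta-\Psi(\theta)},\qquad\Psi(\theta)=\sum_i\log(1+e^{\theta-b_i}),$$

where $\mathsf e_t$ is the elementary symmetric polynomial of degree $t$ in the $e^{-b_i}$.

Let $a_0=\sigma(-A-B)$. By Hoeffding's inequality, scores outside $[a_0k/2,(1-a_0/2)k]$ contribute at most $Ce^{-ck}$. Fix $t$ inside this range and assume $j\le a_0k/4$.

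Counting extensions of subsets shows that $(t+1)\mathsf e_{t+1}/((k-t)\mathsf e_t)$ lies in $[e^{-A},e^A]$. Therefore, for $0\le a<j$,

$$e^{a\theta}P_\theta(t)=\frac{\mathsf e_t}{\mathsf e_{t+a}}P_\theta(t+a),\qquad C^{-a}\le\frac{\mathsf e_t}{\mathsf e_{t+a}}\le C^a. \tag{10}$$

Let $\theta_0$ solve $\Psi'(\theta_0)=t$, and put $x=\theta-\theta_0$. Then $|\theta_0|\le C$. Since $\Psi''\ge ck$ on bounded intervals, $P_\theta(t)\le e^{-ckx^2}$ for $|\theta|\le B$.

Let $\pi$ be the Taylor polynomial of $\log(1+y)$ of degree $j-1$. The Lagrange remainder gives $|x-\pi(e^x-1)|\le(C|x|)^j$. Thus

$$|x-\pi(e^x-1)|\,P_\theta(t)\le\sup_x\,(C|x|)^je^{-ckx^2}\le(Cj/k)^{j/2}=:\varepsilon_j .$$

Moreover, $\pi(e^x-1)=\sum_{a<j}c_ae^{ax}$ with $\sum_a|c_a|\le2^j$.

Let $d(t)=|T(G')-T(G)|\le2B$ and $w=P+P'$. Apply (9) in both orders and use (10). This gives

$$w(t)d(t)\le V_t+4\varepsilon_j,\qquad V_t=C^j\sum_{a<j}|P(t+a)-P'(t+a)| .$$

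Multiply by $d(t)$ and use $V_td\le wd^2/2+V_t^2/(2w)$. We obtain

$$w(t)d(t)^2\le V_t^2/w(t)+C\varepsilon_j .$$

By (10), $w(t+a)\le C^aw(t)$. Cauchy–Schwarz now bounds $\sum_tV_t^2/w(t)$ by $C^j\sum(P-P')^2/(P+P')\le2C^j\mathsf H^2(P,P')$. Summing over $t$ proves the lemma. $\square$

We next bound the Hellinger error of the estimator in Section 4.3, following Barron & Cover (1991). Let $P_{G,\boldsymbol\beta}$ be the law of one user's item set and responses, with the responses erased if $k>2\lambda$. Condition on $\hat{\boldsymbol\beta}$.

Each retained likelihood is at least $e^{-C\lambda}$ on $[-B,B]$ and at most one in modulus on $|\operatorname{Im}\theta|\le\pi/2$. Suppose two priors have their first $C'\lambda$ Chebyshev moments equal to within $e^{-C'\lambda}$. For large $C'$, Bernstein's theorem and $\lambda\ge\Lambda$ imply that their log-likelihoods differ by at most $1/n$ on every observation. Choosing one prior from each nonempty cell of moments gives a net $\mathcal N$ with $\log|\mathcal N|\le C\lambda^2$.

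Let $O_1,\dots,O_{n'}$ be the $n'\asymp n$ observations used to fit $\hat G$. Put $P=P_{G,\boldsymbol\beta}$, and let $q$ range over the laws $P_{G',\hat{\boldsymbol\beta}}$ with $G'\in\mathcal N$. Since $\mathbb E\sqrt{q/P}\le e^{-\mathsf H^2(P,q)/2}$,

$$\mathbb E\sum_q\exp\Big\{\frac{n'}2\mathsf H^2(P,q)+\frac12\sum_l\log\frac{q(O_l)}{P(O_l)}\Big\}\le|\mathcal N| .$$

Keep only the net representative $\hat q$ of $\hat G$. Its log-likelihood is at least that of $P_{G,\hat{\boldsymbol\beta}}$ minus two. Jensen's inequality yields

$$n'\,\mathbb E\mathsf H^2(P,\hat q)\le2\log|\mathcal N|+n'\operatorname{KL}(P_{G,\boldsymbol\beta}\Vert P_{G,\hat{\boldsymbol\beta}})+2 .$$

Two Bernoulli laws whose logits differ by $x$ have KL divergence at most $x^2/8$. By data processing, $\operatorname{KL}(P_{G',\boldsymbol\beta}\Vert P_{G',\hat{\boldsymbol\beta}})\le\lambda\|\mathbf e\|_\infty^2/8$ for every $G'$. Using $\mathsf H^2\le\operatorname{KL}$, the triangle inequality and Proposition 5.1,

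$$\mathbb E\mathsf H^2(P_{G,\boldsymbol\beta},P_{\hat G,\boldsymbol\beta})\le C\big(\lambda^2/n+\lambda\,\mathbb E\|\mathbf e\|_\infty^2\big)\le n^{-(1-\alpha)+o(1)} .$$

A scored user has $k\in[\lambda/2,2\lambda]$ except with probability $2e^{-c\lambda}$. For each such item set, apply Lemma D.1 with $j=\lceil\epsilon\Lambda\rceil$. Then average over item sets. Since $\lambda/\Lambda\to\infty$, all remainder terms are smaller than every power of $n$. The main term is at most $n^{-(1-\alpha)+C\epsilon+o(1)}$. Letting $\epsilon\to0$ proves the upper bound. $\square$

### D.3. Item efficiency: Theorem 5.4(c)

Here $\lambda$ is fixed, and constants may depend on it. Put $\tau=(np)^{-1/2}\asymp\sqrt{m/n}$. Users who answer only item $i$ ensure that $\mathcal I_i\ge c$.

The function $\psi_i$ and its first two derivatives in $\boldsymbol\beta$ are fixed polynomials in posterior means of products of the $\sigma(\theta-\beta_j)$. They are uniformly bounded, and the first bound of Lemma 3.1 controls their dependence on $G$. Expand in $\boldsymbol\beta$ and then replace $\hat G$ by $G$:

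$$\hat\psi_i=\psi_i+\sum_{j\in S}e_j\,\partial_j\psi_i+O\big(k^2\|\mathbf e\|_\infty^2+C_\epsilon^{k+1}\hat\delta^{1-\epsilon}\big).$$

Condition on the training half. The score identities give

$$\mathbb E[\hat\psi_i\mid i\in S]=-\mathcal I_ie_i+p\sum_{j\ne i}c_{ij}e_j+O\big(\|\mathbf e\|_\infty^2+C_\epsilon\hat\delta^{1-\epsilon}\big),$$

where $c_{ij}=\mathbb E[\partial_j\psi_i\mid i,j\in S]$ is deterministic and bounded. Since $0<\alpha<1$, the remainder is $o_P(\tau)$ for small $\epsilon$.

Insert (7) into the middle term. Its linear part is a sum of independent centered variables with total variance $O(p^2m/s)=O(1/n)$. The rest is $O(\zeta+\Lambda/s)$. Hence the middle term is $o_P(\tau)$. Equation (7) also gives $e_i=O_P(\tau)$.

The conditional second moment of $\hat\psi_i-\psi_i$ is $o_P(1)$. By Chebyshev's inequality on a scored half,

$$\frac2{np}\sum_l\hat\psi_{li}=\frac2{np}\sum_l\psi_{li}-\mathcal I_ie_i+o_P(\tau),\qquad\frac2{np}\sum_l\hat\psi_{li}^2=\mathcal I_i+o_P(1).$$

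Averaging the two halves gives

$$\tilde\beta_i-\beta_i=\frac1{np\,\mathcal I_i}\sum_{l=1}^n\mathbf 1\{i\in S_l\}\psi_{li}+o_P(\tau).$$

The summands are independent, centered and bounded, with total variance $np\,\mathcal I_i\to\infty$. Lindeberg's theorem applies along every sequence of parameters. $\square$

## E. Lower Bounds

### E.1. Proof of Theorem 5.3

Constants here may depend on $G_0$. Fix $\epsilon$ as in Lemma 3.2, and let $\mathbb P_0$ be the law of the data under $G_0$.

For both kinds of design, $\max_l\mathbb E_0C^{k_l}=n^{o(1)}$ for every constant $C\ge1$. Hence there is $\kappa=o(\Lambda)$ with $\max_l\mathbb P_0(k_l>\kappa)\to0$. For at least one parity, the events

$$\mathcal E_l=\{k_l\le\kappa\text{ and }k_l\text{ has that parity}\}$$

have average probability at least $1/3$.

Choose $j$ of that parity with $r^2n^{-1/2-\epsilon}<r^j\le n^{-1/2-\epsilon}$. Put $G_1=G_0+c\nu_j$, with $c$ small enough that $\frac12\le dG_1/dG_0\le\frac32$. For every pattern, both priors give $\int L\,dG\ge c^{k+1}$, and $|T(G_0)|\le C^{k+1}$.

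**The priors are indistinguishable.** Reveal the responses one at a time. Assignments depend only on the history and on external randomness. Given the history, the abilities therefore remain independent, with posteriors proportional to $L\,dG$.

The success probability of a user's $k$-th response is a ratio of two pattern integrals. Under both priors it lies in $[c^{k+1},1-c^{k+1}]$. By Lemma 3.2, its two values differ by at most $C_\epsilon^kr^{j(1-\epsilon)}$. The chain rule and $\operatorname{KL}\le\chi^2$ give

$$\operatorname{KL}(\mathbb P_0\Vert\mathbb P_1)\le r^{2j(1-\epsilon)}\sum_l\mathbb E_0\sum_{k\le k_l}C_\epsilon^k\le n^{1-(1+2\epsilon)(1-\epsilon)+o(1)}\to0 .$$

**The scores are separated.** On $\mathcal E_l$, identity (9) and Lemma 3.2 give

$$|T_l(G_1)-T_l(G_0)|\ge C_\epsilon^{-\kappa-1}r^{j(\gamma+\epsilon)}-C_\epsilon^{\kappa+1}r^{j(1-\epsilon)}=:\Delta .$$

Since $\gamma+\epsilon<1-\epsilon$, we have $\Delta=n^{-(1/2+\epsilon)(\gamma+\epsilon)+o(1)}$.

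Integrate the inequality $(x-a)^2+(x-b)^2\ge(a-b)^2/2$ against $\min(d\mathbb P_0,d\mathbb P_1)$. The regrets under $G_0$ and $G_1$ then sum to at least

$$\frac{\Delta^2}2\Big(\frac13-\operatorname{TV}(\mathbb P_0,\mathbb P_1)\Big).$$

Pinsker's inequality and $\epsilon\to0$ give the claim. For the population mean, take $j$ even and use the empty pattern for the separation. $\square$

Taking $G_0$ uniform on $[-B,B]$ proves $\mathcal R_n\ge n^{-\gamma-o(1)}$ in Theorem 5.2(a). It also proves the optimality in Theorem 5.4(a).

### E.2. The cost of unknown items

It remains to show that $\mathcal R_n\ge n^{-(1-\alpha)-o(1)}$ under Assumption 1.

Let $G$ be uniform on $[-B,B]$ and put $\tau=1/(2\sqrt{np})$. Start with equally spaced difficulties on $[-A+\tau,A-\tau]$, and form $\lfloor m/2\rfloor$ disjoint pairs of items. Add $\pm(\tau,-\tau)$ to each pair, with independent uniform signs. Since $\tau$ is polynomially small and $m\ge\Lambda^5$, every resulting bank lies in $\mathcal B$.

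Fix a user $l$. The probability that no pair has exactly one member in $S_l$ is

$$\big(1-2p(1-p)\big)^{\lfloor m/2\rfloor}\le e^{-\lambda_0/3}.$$

So with probability at least $c$, such a pair exists and $k_l\le C\lambda$. Condition on such a set $S_l$, choose such a pair, and condition on the signs of all the other pairs.

The two remaining data laws have KL divergence at most $(2np+1)(2\tau)^2/8\le3/8$. Their total variation distance is therefore at most $1/2$.

For every response pattern, the posterior log-density is $k_l$-Lipschitz on $[-B,B]$. The posterior density is thus at most $C(1+k_l)$, so its variance is at least $c(1+k_l)^{-2}$. Since $\sigma'\ge c$ on the relevant range, the covariance in (8) obeys the same lower bound.

Exactly one of the user's difficulties changes between the two hypotheses, and it changes by $2\tau$. The two oracle scores therefore differ by at least $c\tau(1+\lambda)^{-2}$. The two-point inequality of Appendix E.1, averaged over item sets, signs and users, gives

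$$\mathcal R_n\ge\frac{c\tau^2}{(1+\lambda)^4}\ge\frac{c\,m}{n\lambda(1+\lambda)^4}=n^{-(1-\alpha)+o(1)} .$$

This completes the proof of Theorem 5.2. $\square$
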